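\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}

\title{Nonuniform sampling of multiscale functions\\ by band elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandlimited two-scale function $f^{\epsilon}(x)=f(x,x/\epsilon)$ on the line has its spectrum in $2M+1$ bands of width $2N$, spaced $1/\epsilon$ apart. A theorem of Engquist and Frederick recovers such a function stably from clusters of $2M+1$ samples with spacing $\delta x\le\epsilon/(2M+1)$, repeated with a period $\epsilon<\Delta x\le 1/(2N)$. We give a short proof for the same range of parameters. The bands are removed one at a time by difference operators that do not increase the size of the samples, and no estimate for Vandermonde matrices is needed. One correction is unavoidable: the stability constant originally stated is false in general, and its exponent $-2M$ must be replaced by $-4M$. We prove the theorem with this single change and show that the new exponent is optimal.
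\end{abstract}

\section{Introduction}

Multiscale methods such as the heterogeneous multiscale method \cite{AEEV} resolve the finest scale $\epsilon$ only on small patches, placed at the nodes of a coarse grid. The resulting meshes are far too sparse for Shannon's sampling theorem \cite{Sh}. Engquist and Frederick \cite{EF} showed that they nevertheless determine bandlimited two-scale functions, and stated an explicit $L^2$-stability estimate.

Their proof builds a Shannon series on each uniform subgrid, establishes its convergence, and computes its aliasing by Poisson summation. This leads to a Vandermonde system, whose inverse is controlled by a theorem of Gautschi \cite{Ga}. Frederick's later treatment \cite{Fr} has the same structure.

The purpose of this paper is to replace these steps by one observation. For each band there is a two-term difference operator that annihilates it and, by the triangle inequality, does not enlarge the samples. After $2M$ such operators a single band is left, and for a single band the norm of the samples is the norm of the function. Apart from the identities of Parseval and Plancherel, only elementary inequalities are used.

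The theorem of \cite{EF} cannot be proved exactly as printed, because its constant is too small (Proposition~\ref{prop:exp}). Theorem~\ref{thm:main} has the same hypotheses and conclusions, except that the sine factor in the constant is squared.

Section~\ref{sec:bg} fixes notation and reviews earlier work. In \S\ref{sec:main} we state the theorem and explain the correction. The whole proof of the theorem is in \S\ref{sec:elim}, and \S\ref{sec:concl} is a summary.

\section{Multiscale functions and classical sampling theory}\label{sec:bg}

We write $e(t)=e^{2\pi i t}$ and $\hat g(\xi)=\int g(x)e(-x\xi)\,dx$. The norm of $L^2(\RR)$ is denoted by $\|\cdot\|$.

\begin{definition}
For a bounded measurable set $\Omega\subset\RR$, let $\cB(\Omega)$ consist of the functions $g\in L^2(\RR)$ with $\hat g=0$ almost everywhere off $\Omega$. Point values refer to the continuous representative $g(x)=\int_\Omega \hat g(\xi)e(x\xi)\,d\xi$. A number $C$ is a \emph{stability constant} for a discrete set $X$ and the space $\cB(\Omega)$ if
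\[
\|g\|^2\le C\sum_{y\in X}|g(y)|^2\qquad\text{for all } g\in\cB(\Omega).
\]
\end{definition}

If $I$ is an interval of length $1/h$, the functions $\sqrt h\,e(jh\xi)$, $j\in\ZZ$, form an orthonormal basis of $L^2(I)$. Parseval's identity for $\hat g(\xi)e(t\xi)$ is then the classical sampling theorem in the form
\begin{equation}\label{eq:shannon}
\|g\|^2=h\sum_{j\in\ZZ}|g(t+jh)|^2,\qquad g\in\cB(I),\quad t\in\RR .
\end{equation}

The two-scale functions considered in \cite{EF} are sums $f^\epsilon(x)=\sum_{|m|\le M}c_m(x)e(mx/\epsilon)$ with $c_m\in\cB([-N,N])$. They make up the space $\cB(\cF)$, where $M$ is an integer and
\begin{equation}\label{eq:spec}
\cF=\bigcup_{m=-M}^{M}\Big([-N,N]+\frac m\epsilon\Big),\qquad 0<2N<\frac1\epsilon,\quad M\ge1 .
\end{equation}

Sampling multiband functions on several shifted copies of a lattice goes back to Kohlenberg \cite{Ko}. The usual method folds the spectrum onto one period and solves a linear system at each frequency \cite{Fa,LV,VB}. We also use the folding identity, in \eqref{eq:fold} below. Recursive reconstruction appears in the work of Behmard and Faridani \cite{BF}, who divide out a function that vanishes on one of the lattices; see \cite{LW} for a recent development. That step requires a compatibility condition between the spectrum and the lattices. Our operators act by multiplication on the frequency side and need no such condition.

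The algebra behind these operators is old. At a fixed frequency, their product is the annihilating filter of Prony's method (see \cite{VMB}). It is also the numerator of the Lagrange polynomial that underlies Gautschi's bound. The simplification comes from estimating its factors one at a time, as operators on the samples.

\section{Main result}\label{sec:main}

The sampling set is
\begin{equation}\label{eq:X}
X=\bigcup_{k=0}^{2M}X_k,\qquad X_k=\{j\Delta x+k\delta x\mid j\in\ZZ\},
\end{equation}
with spacings
\begin{equation}\label{eq:hyp}
0<\delta x\le\frac{\epsilon}{2M+1},\qquad \epsilon<\Delta x\le\frac1{2N}.
\end{equation}
The sets $X_k$ are disjoint, since $2M\delta x<\Delta x$. Put
\[
\theta=\Big(\frac1\epsilon-\frac1{\Delta x}\Big)\delta x,\qquad s_d=\sin(\pi d\theta).
\]
Then $0<\theta<1/(2M+1)$, and so $0<s_1\le s_2\le\dots\le s_M$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:spec}, \eqref{eq:X} and \eqref{eq:hyp}. Every $f^\epsilon\in\cB(\cF)$ is uniquely determined by its values on $X$, and
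\begin{equation}\label{eq:main}
\|f^\epsilon\|^2\le \frac1{2N}\,(\sin\pi\theta)^{-4M}\sum_{y\in X}|f^\epsilon(y)|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:prod}
\|f^\epsilon\|^2\le\frac{(2M+1)\,\Delta x}{(s_1s_2\cdots s_M)^4}\;\max_{0\le k\le 2M}\,\sum_{y\in X_k}|f^\epsilon(y)|^2 .
\end{equation}
\end{theorem}

For $\Delta x=1/(2N)$ the density of $X$ equals the measure of $\cF$, which is the least that Landau's theorem \cite{La} allows. In all proofs we abbreviate
\[
h=\Delta x,\qquad \delta=\delta x,\qquad n=2M+1,\qquad f=f^\epsilon .
\]

\subsection{The exponent in the stability constant}\label{sec:exp}

The constant stated in \cite[\S4]{EF} is
\[
C_0=\frac1{2N}(\sin\pi\theta)^{-2M}.
\]
It results from the last step of the proof there, which bounds a squared norm using the first power of the norm of the inverse Vandermonde matrix. The corresponding step in \cite{Fr} has the square, and gives a different constant, of order $\delta x^{-4M}$ as $\delta x\to0$. The next proposition shows that the correction is necessary, and gives a range in which $C_0$ remains valid. It plays no part in the proof of Theorem~\ref{thm:main}.

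\begin{proposition}\label{prop:exp}
Under the assumptions of Theorem~\ref{thm:main}, let $C_*$ be the smallest stability constant for $X$ and $\cB(\cF)$.
\begin{enumerate}
\item[\rm(i)] If $\Delta x=1/(2N)$ and $\Delta x/\epsilon$ is an integer, then $C_*\ge\frac1{2N}(5Ms_1)^{-4M}$. In this case $C_0$ is not a stability constant when $M^2s_1<1/25$.
\item[\rm(ii)] In all cases $C_*\le\frac1{2N}(Ms_1/\pi)^{-4M}$. Hence $C_0$ is a stability constant when $M^2s_1\ge\pi^2$ (a condition that requires $M\ge7$).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $\varphi\in\cB([-N,N])$ with $\|\varphi\|=1$, and let $f=\varphi p$, where
\[
p(x)=\sin^{2M}\Big(\frac{\pi(x-M\delta)}{\epsilon}\Big)=\sum_{|m|\le M}p_m\,e(mx/\epsilon).
\]
Then $f\in\cB(\cF)$. Since $p$ attains the value $1$, we have $\sum|p_m|\ge1$, and so $\|f\|^2=\sum|p_m|^2\ge1/n$.

The assumptions give $h\ge2\epsilon$, whence $s_1\ge2\theta\ge\delta/\epsilon$. On $X_k$ the function $p$ has the constant value $\sin^{2M}(\pi(k-M)\delta/\epsilon)$. This is zero for $k=M$ and at most $(\pi Ms_1)^{2M}$ for the other $k$. Applying \eqref{eq:shannon} to $\varphi$, we get
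\[
h\sum_{y\in X}|f(y)|^2\le 2M(\pi Ms_1)^{4M}\le 2Mn\,(\pi Ms_1)^{4M}\|f\|^2\le(5Ms_1)^{4M}\|f\|^2,
\]
because $2Mn\le6^M$ and $6\pi^4<5^4$.

(ii) Concavity of the sine gives $s_d\ge n\theta\sin(\pi d/n)$ for $1\le d\le M$. Together with the identity $\prod_{d=1}^M(2\sin(\pi d/n))^2=n$, this yields
\[
(s_1\cdots s_M)^2\ge n(n\theta/2)^{2M}\ge n(Ms_1/\pi)^{2M}.
\]
Now use \eqref{eq:prod}.
\end{proof}

Letting $\delta x\to0$ in (i) shows that $4M$ cannot be replaced in \eqref{eq:main} by a smaller number, even at the cost of a factor depending on $M$. For a numerical instance of (i), take $M=1$ and $\delta x=\epsilon/100$. The function above has $\|f\|^2=3/8$, while $C_0\sum_{y\in X}|f(y)|^2<0.02$. The coefficients $p_m$ are a version of the finite-difference test vector familiar from work on Vandermonde matrices with clustered nodes, where the corresponding exponent is known \cite{BDGY,LL}.

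\section{Band elimination strategy}\label{sec:elim}

The indices $l,m$ run over $-M,\dots,M$. We widen the bands to the intervals
\[
I_m=\Big[\frac m\epsilon-\frac1{2h},\ \frac m\epsilon+\frac1{2h}\Big).
\]
By \eqref{eq:hyp} these are disjoint, and their union $\Omega$ contains $\cF$ up to a null set. For $\xi\in\RR$, let $\xi_l$ be the point of $I_l$ that is congruent to $\xi$ modulo $1/h$. For $g\in\cB(\Omega)$ and $t\in\RR$, define a seminorm $[g]_t$ and a function $D_lg\in\cB(\Omega)$ by
\[
[g]_t^2=h\sum_{j\in\ZZ}|g(t+jh)|^2,\qquad
\widehat{D_lg}(\xi)=\frac{e(\delta\xi)-e(\delta\xi_l)}{2}\,\hat g(\xi).
\]
The symbol of $D_l$ vanishes on $I_l$, so $D_l$ removes that band. The first lemma says that it does not enlarge the samples.

\begin{lemma}\label{lem:samples}
For $g\in\cB(\Omega)$ and $t\in\RR$, we have $[D_lg]_t\le\max\{[g]_t,[g]_{t+\delta}\}$.
\end{lemma}

\begin{proof}
Let $\Phi_tg(\xi)=\sum_m\hat g(\xi_m)e(t\xi_m)$. The map $\xi\mapsto\xi_m$ is a piecewise translation of $I_0$ onto $I_m$ that leaves $e(jh\xi)$ unchanged. Fourier inversion and Parseval's identity therefore give
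\begin{equation}\label{eq:fold}
g(t+jh)=\int_{I_0}\Phi_tg(\xi)\,e(jh\xi)\,d\xi,\qquad [g]_t=\|\Phi_tg\|_{L^2(I_0)} .
\end{equation}
Since $(\xi_m)_l=\xi_l$ for every $m$,
\begin{equation}\label{eq:step}
\Phi_tD_lg=\tfrac12\big(\Phi_{t+\delta}\,g-e(\delta\xi_l)\,\Phi_tg\big).
\end{equation}
The lemma follows from the triangle inequality in $L^2(I_0)$.
\end{proof}

The second lemma says that the other bands survive.

\begin{lemma}\label{lem:symbol}
On $I_m$, the symbol of each $D_l$ with $l\ne m$ has modulus at least $s_1$, and the product of these $2M$ symbols has modulus at least $(s_1\cdots s_M)^2$.
\end{lemma}

\begin{proof}
Let $\xi\in I_m$, $d=|l-m|$ and $u=\delta|\xi-\xi_l|$. The symbol of $D_l$ has modulus $|\sin\pi u|$. The number $|\xi-\xi_l|$ is within $1/h$ of $d/\epsilon$, and $1\ge n\delta/\epsilon$, so
\[
u\ge\Big(\frac d\epsilon-\frac1h\Big)\delta\ge d\theta,\qquad
1-u\ge\Big(\frac{n-d}\epsilon-\frac1h\Big)\delta\ge(n-d)\theta .
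\]
Hence $\sin\pi u\ge s_{\min(d,n-d)}$. As $l$ varies, $l-m$ runs through the nonzero residues modulo $n$, so $\min(d,n-d)$ takes each of the values $1,\dots,M$ twice.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix $m$ and remove all the other bands by setting $g=\big(\prod_{l\ne m}D_l\big)f$. Then $g\in\cB(I_m)$. By Lemma~\ref{lem:symbol}, the identity \eqref{eq:shannon}, and $2M$ applications of Lemma~\ref{lem:samples},
\begin{equation}\label{eq:chain}
(s_1\cdots s_M)^2\,\|\hat f\|_{L^2(I_m)}\;\le\;\|g\|\;=\;[g]_0\;\le\;\max_{0\le k\le2M}[f]_{k\delta}.
\end{equation}
Squaring and summing over $m$ proves \eqref{eq:prod}. Applied to the difference of two functions with the same samples, \eqref{eq:prod} gives uniqueness.

It remains to put the constant in the form \eqref{eq:main}. Suppose that $M\ge2$. Then $\theta<1/5$, so $s_d\ge s_2=2s_1\cos\pi\theta>\frac32s_1$ for $2\le d\le M$. Thus
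\[
(s_1\cdots s_M)^4\ge5^{M-1}s_1^{4M}\ge(2M+1)s_1^{4M},
\]
and \eqref{eq:main} follows from \eqref{eq:prod} and $h\le1/(2N)$.

For $M=1$, \eqref{eq:prod} gives \eqref{eq:main} up to a factor $3$, which we remove by using the Cauchy--Schwarz inequality in place of the triangle inequality. Fix $\xi\in I_0$. The three points $w_m=e(\delta\xi_m)$ form a triangle inscribed in the unit circle, whose sides $a\le b\le c$ are at least $2s_1$ by Lemma~\ref{lem:symbol}. For $\{m,l,l'\}=\{-1,0,1\}$, two uses of \eqref{eq:step} give, at the point $\xi$,
\[
(w_m-w_l)(w_m-w_{l'})\hat f(\xi_m)=\Phi_{2\delta}f-(w_l+w_{l'})\Phi_\delta f+w_lw_{l'}\Phi_0f .
\]
Since $2+|w_l+w_{l'}|^2=6-|w_l-w_{l'}|^2$, we obtain
\[
\sum_m|\hat f(\xi_m)|^2\le K\sum_{k=0}^2|\Phi_{k\delta}f(\xi)|^2,\qquad
K=\frac{6-a^2}{b^2c^2}+\frac{6-b^2}{a^2c^2}+\frac{6-c^2}{a^2b^2}.
\]
If the triangle is obtuse, then $c^2\ge a^2+b^2\ge8s_1^2$, so $16s_1^4K\le3+3+6$. Otherwise its largest angle $\gamma$ lies in $[\pi/3,\pi/2]$, so $c^2=4\sin^2\gamma\ge3$ and $16s_1^4K\le6+6+3$. In both cases $K\le s_1^{-4}$. Integrating over $I_0$ and using \eqref{eq:fold} gives \eqref{eq:main}.
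\end{proof}

\begin{remark}
The proof also reconstructs $f$. By \eqref{eq:fold}, the samples on $X_k$ give
\[
\Phi_{k\delta}f(\xi)=h\sum_{j\in\ZZ}f(jh+k\delta)\,e(-jh\xi),\qquad k=0,\dots,2M,
\]
with convergence in $L^2(I_0)$. Apply \eqref{eq:step} to consecutive members of this list, once for each $l\ne m$. Every pass shortens the list by one, and the function left at the end is $\Phi_0g(\xi)=\hat g(\xi_m)$. Dividing by the product of symbols in Lemma~\ref{lem:symbol} recovers $\hat f$ on $I_m$.
\end{remark}

\section{Conclusions}\label{sec:concl}

In one dimension, and under the conditions \eqref{eq:hyp} on the two spacings, unique and stable recovery of bandlimited two-scale functions follows from the single chain \eqref{eq:chain}. Each microscale shift of the coarse grid pays for the removal of one band. Each removal costs at most a factor $(\sin\pi\theta)^{-1}$ in the norm, which explains the exponent $-4M$ in the estimate for the squared norm. With that exponent the theorem of Engquist and Frederick holds throughout its stated range of parameters, and Proposition~\ref{prop:exp} shows that no better exponent does.

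\end{document}
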